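# Exact Decompilation of Smooth Transformers with Finite-State Masks and Positions at Margin 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained Transformers can often be decompiled into short RASP programs, but these programs retain real matrices and uninterpreted MLPs. Known translations into the integer language C-RASP remove them by rounding activations. We show that a condition on behavior can replace rounding. We consider causal softmax networks with real weights, exact arithmetic, twice continuously differentiable inner operations and a Lipschitz readout. Their hard attention masks and positional information come from a finite automaton, which allows previous-token, periodic and token-matching selectors. Suppose such a network separates its top logit by $\gamma/n$ on every valid input of length $n$ in its context window. We prove that on all these inputs it agrees with a program that computes Boolean features of the automaton's run and then compares integer combinations of their counts. The task is arbitrary and may depend on token order. For a fixed automaton, architecture, smoothness bound and $\gamma$, the program comes from a finite list that is independent of the weights and the context size. Conversely, every program of this form is attained. The result fails at margin $n^{-1-\varepsilon}$, and it fails for inner operations that are only Lipschitz. The proof gives no explicit bound on program size.

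## 1 Introduction

The RASP length generalization conjecture links the tasks on which Transformers extrapolate to the tasks that have simple programs (Weiss et al., 2021; Zhou et al., 2024; Huang et al., 2025). Huang et al. (2026) tested whether trained models follow such programs. They rewrote each model in a real-valued dialect, D-RASP, and pruned it. Length-generalizing models often shrank to a few lines.

These lines are only partly symbolic. In that study, 19% of the surviving MLP operations were matched to a primitive. The others were read by hand, and some turned out to test integer inequalities such as $\#a-\#b<4$. The accompanying theory identifies a fragment of D-RASP with C-RASP, but it assumes rounded activations, log-rational parameters and no positional variable. Some assumption is needed, since real-valued Transformers can test polynomial inequalities (Sälzer et al., 2025) and solve undecidable problems (Dooley et al., 2026). This leaves a basic question: *does reliable behavior at long lengths force a real-valued model to compute a discrete program?*

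We prove that it does for smooth models whose hard masks and positional information are finite-state. Reliability here means a logit margin of order $1/n$ on all valid inputs, which is the margin that uniform attention achieves on Majority. Under this condition, any number of real-valued layers can be replaced by Boolean lines and a single round of integer comparisons, without changing any prediction. Layer norm need not be linearized.

The margin also makes a continuum of models behave like a finite class. Within fixed bounds, two models that agree up to a certain length continue to agree for as long as both keep their margin.

**Outline.** Section 2 defines the source and target languages and states their equivalence. Section 3 gives the main theorem and the steps of its proof. Section 4 presents counterexamples and consequences, and Sections 5–7 give context. Complete proofs are in the appendices.

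## 2 Smooth D-RASP and Flat C-RASP

An input $x_1\cdots x_n$ is a nonempty string over a finite alphabet $\Sigma$, with BOS at position $0$. The prediction lies in a finite set $\Gamma$ and is read at position $n$.

**Count-free lines.** These define Boolean variables at positions $i\ge1$. A line is a token test $x_i=\sigma$, a Boolean combination of earlier variables, or a test "$P(j)$ holds for some $1\le j<i$". There are also two *positional* lines, "$i\equiv c \pmod m$" and "$i>1$ and $P(i-1)$". They correspond to the periodic and `k==q-1` primitives of D-RASP.

**Real lines.** A *smooth D-RASP program* begins with count-free lines and an indicator of BOS, all read as 0/1 values. It continues with any number of the following operations.

- `select` forms scores $\alpha(i,j)=v_q(i)^\top A\,v_k(j)$ with an arbitrary real matrix $A$. Scores may be added. A *mask* sets some scores with $j\ge1$ to $-\infty$, depending on the Boolean variables at $i$ and $j$.
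- `aggregate` takes the softmax average of a variable over $j\le i$.
- `element_wise_op` applies any $C^2$ function.

The logits are any Lipschitz function of the variables at position $n$, for example a ReLU MLP. This class includes GPT-2 with GELU, layer norm with $\epsilon>0$, and absent or periodic position embeddings. It also includes hard induction heads over $\Sigma$.

**Networks.** We work with a more general normal form. A *front end* is a deterministic finite automaton with states $Q$ and edges $E=Q\times\Sigma$. We identify an input with its run $e_1\cdots e_n$ and put $e_0=\mathrm{BOS}$. The accepted inputs form the set $\mathcal D$ of *valid* inputs.

A *network* embeds $e_i$ as $h_i^0\in\mathbb R^d$ and computes, for $\ell=1,\dots,L$,

$$
h_i^\ell=\Phi_\ell\Big(h_i^{\ell-1},\ \frac1{|A_i^\ell|}\sum_{j\in A_i^\ell}\kappa_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big),
\qquad A_i^\ell=\{j\le i: e_j\in M_\ell(e_i)\}. \tag{1}
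$$

Here $\Phi_\ell,\kappa_\ell:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ are $C^2$, and each set $M_\ell(e)$ contains BOS. We write $h(x)=h_n^L$, and the logits are $\rho(h(x))$. The network is *$\Lambda$-bounded* if $\Lambda$ bounds the values of every $\kappa_\ell$, the first and second derivatives of every $\Phi_\ell$ and $\kappa_\ell$, and the Lipschitz constant of $\rho$. All norms $\|\cdot\|$ are maximum norms.

Every smooth D-RASP program is such a network, with all inputs valid. The automaton stores the position modulo a fixed integer and one bit for each line that looks back. The Boolean variables at $i$ are then functions of $e_i$. Conversely, $e_i$ is definable by count-free lines, using positional ones only if the program does. For an aggregation of $v$, take $\kappa=(e^{\alpha}v,e^{\alpha})$ and let $\Phi$ divide. Activations stay in a compact set independent of $n$, and denominators stay away from zero. A smooth cutoff outside this set therefore gives a finite $\Lambda$.

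**Margin.** A network is *$\gamma$-decisive up to $T\le\infty$* if, on every valid input of length $n\le T$, one logit exceeds all others by at least $\gamma/n$. The corresponding label is its prediction.

**Flat programs.** A *flat C-RASP program* consists of count-free lines followed by finitely many comparisons

$$
\sum_k\lambda_k\,\#\{j\le n:P_k(j)\}\ \ge\ \lambda_0,\qquad \lambda_k\in\mathbb Z .
$$

Its prediction is a function of these comparisons and of the Boolean variables at position $n$. A flat program *over a front end* may also test $e_i=e$.

**Comparison to other RASP dialects.** C-RASP additionally allows the outcome of a comparison to be counted again (Yang and Chiang, 2024). Flat programs thus form a fragment of C-RASP, or of C-RASP[periodic, local] (Huang et al., 2025) when they use positional lines.

**Theorem 2.1 (Correspondence without rounding).** *For $f:\Sigma^+\to\Gamma$, the following are equivalent.*

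1. *For some $\gamma>0$, $f$ is predicted by a smooth D-RASP program that is $\gamma$-decisive at all lengths.*
2. *$f$ is computed by a flat C-RASP program.*

*The equivalence also holds when positional lines are forbidden on both sides.*

## 3 Decompilation Method

Theorem 2.1 follows from a statement that also covers finite context windows and restricted sets of inputs.

**Theorem 3.1 (Exact decompilation).** *Fix a front end, a label set, a depth $L$, a width $d$, and $\Lambda,\gamma>0$. There are an integer $N$ and a finite list of flat programs over the front end, without positional lines, such that the following holds for every $T\le\infty$.*

1. *Every $\Lambda$-bounded network of this size that is $\gamma$-decisive up to $T$ agrees with a program from the list on all valid inputs of length at most $T$.*
2. *If two such networks agree on all valid inputs of length at most $\min(N,T)$, they agree on all valid inputs of length at most $T$.*

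We now describe the proof. The data of the theorem stay fixed, and all networks obey these bounds. Put $\eta=\gamma/(3\Lambda)$. If a network is decisive on an input $x$ of length $n$, then

$$
\|h(x')-h(x)\|\le\eta/n\quad\Longrightarrow\quad x'\text{ receives the same prediction as }x. \tag{2}
$$

Call $f:\mathcal D\to\Gamma$ *attainable* if, for each finite $T$, some network that is decisive up to $T$ predicts $f$ up to length $T$. We write $\#y\in\mathbb N^E$ for the edge counts of a walk $y$. A *factor* is a contiguous part of a walk. It is *closed* if it starts and ends in the same state. Deleting or doubling a closed factor preserves validity.

### 3.1 Step 1: Shortening Inputs

Attention is unchanged when the weight of every position is multiplied by the same number. As a result, the influences of frequently occurring edges nearly cancel. We turn this cancellation into an edit that shortens the input and satisfies (2).

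**Lemma 3.2 (Shortening).** *There is $\varepsilon>0$ with the following property. Let $h,h'$ be networks. Let $x=uyw$ and $x'=uy'w$ be valid inputs of length $n$, with $\#y=\#y'$ and $w$ nonempty. Suppose at most $\varepsilon n$ positions of $u$ and $w$ are protected, including position $n$.*

*Then one can delete or double disjoint closed factors of $u,y,y',w$, avoiding protected positions, to obtain shorter inputs $\tilde x=\tilde u\tilde y\tilde w$ and $\tilde x'=\tilde u\tilde y'\tilde w$ with*

$$
\#\tilde y=\#\tilde y',\qquad \|h(\tilde x)-h(x)\|\le\eta/n,\qquad \|h'(\tilde x')-h'(x')\|\le\eta/n .
$$

### 3.2 Step 2: Removing Dependence on Order

A masked head can detect the order of a few rare tokens with a signal far above $1/n$. A direct sensitivity estimate therefore cannot show that their order is irrelevant. We first use Step 1 to shorten the input until those tokens are frequent. Local rearrangements then have effect $O(1/n^2)$.

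**Lemma 3.3 (Reordering).** *There is $K\ge1$ such that every attainable $f$ satisfies*

$$
f(u\,s_1\cdots s_K\,y\,w)=f(u\,s_1\cdots s_K\,y'\,w)
$$

*whenever both inputs are valid, $w$ is nonempty, all the $s_i$ have the same edge set $H$, and $y,y'$ are walks in $H$ with $\#y=\#y'$.*

### 3.3 Step 3: Obtaining Integer Coefficients

A *template* is a family of valid inputs

$$
x(z)=u_0\,c_1^{z_1}\,u_1\cdots c_p^{z_p}\,u_p,\qquad z\in\mathbb N^p,
$$

where the $c_i$ are nonempty closed walks and $u_p$ is nonempty. A function of integer vectors is *polyhedral* if it is determined by the truth values of finitely many linear inequalities with integer coefficients.

**Lemma 3.4 (Integrality).** *For every attainable $f$ and every template, $z\mapsto f(x(z))$ is polyhedral.*

The network hardly notices an integer step that is nearly parallel to $z$. Such steps generate all integer steps in the smallest rational subspace containing the direction of $z$. This confines decision boundaries to rational hyperplanes.

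### 3.4 Step 4: Assembling the Program

Count-free lines mark the positions at which a new short subsequence of edges first appears. There are boundedly many marks. Step 2 lets us rearrange the stretches between marks so that the input belongs to one of finitely many templates. Step 3 then supplies the comparisons. Appendix F gives the construction.

## 4 Results

**When does exact decompilation succeed?** Both the margin exponent and the smoothness assumption matter. There are only countably many C-RASP programs, so each part of the next proposition yields functions that have no program.

**Proposition 4.1.**

1. *For each $\varepsilon>0$ there is an alphabet over which smooth D-RASP programs compute uncountably many functions with margin $\Omega(n^{-1-\varepsilon})$.*
2. *If inner operations need only be Lipschitz, programs over $\{a,b\}$ compute uncountably many functions with margin $\Omega(1/n)$.*

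**Flat programs cover the decompiled tasks.** For a fixed vocabulary, each of the 17 tasks decompiled by Huang et al. (2026) is solved on its intended inputs by a flat program.

| Tasks | Lines needed |
|---|---|
| Binary Majority, Most Frequent, $D_2$, $D_4$, $D_{12}$ | Comparisons of token counts |
| Majority Interleave, $(aa)^*$ | Periodic lines, with comparisons for the former |
| Unique Copy, Unique Bigram Copy, Unique Reverse | Previous-position and existence lines |
| Sort, Count, Tomita 7, $\{a,b\}^*d\{b,c\}^*$ | Existence lines |
| Tomita 1, Tomita 2, $a^+b^+c^+d^+e^+$ | The current token |

**Internal features.** Truncating a network and attaching a Lipschitz probe gives another network. Hence every discrete feature that can be read from some layer with margin $\Omega(1/n)$, on all valid inputs, is computed by a flat program over the front end.

**Recovering all of C-RASP.** A *stack* is a finite sequence of smooth D-RASP programs without positional lines. At each position, each program reads the token together with the predictions of the earlier programs. Call the stack *decisive under patching* if each program has margin $\Omega(1/n)$ on all strings over its own input alphabet. This includes strings in which earlier predictions have been overwritten.

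**Corollary 4.2.** *Stacks that are decisive under patching compute exactly the C-RASP functions.*

*Proof.* By Theorem 2.1, each program in the stack is equivalent to a flat one, and substituting flat programs into one another gives a C-RASP program. Conversely, each comparison or Boolean line of a C-RASP program is a flat program over the values of the earlier lines. Apply Theorem 2.1 to each line. ∎

## 5 Related Work

**Symbolic representations of Transformers.** The closest results are Theorem 2.1 of Huang et al. (2026) and the equivalence of C-RASP with rounded Transformers (Yang et al., 2025). Other translations into logic also limit precision (Merrill and Sabharwal, 2023; Li and Cotterell, 2025). Yang et al. (2026b) characterize the regular languages in C-RASP. Our networks have infinitely many activation values, and the functions they compute need not be regular.

**Length generalization bounds.** Izzo et al. (2025) simulate long inputs by short ones, and obtain explicit bounds for approximate agreement of one- and two-layer models. Lemma 3.2 follows this idea, but preserves predictions exactly at any depth. Henry et al. (2026) give explicit bounds at fixed precision, while Yang et al. (2026a) rule out computable bounds for general C-RASP. Köver et al. (2026) count the functions computed with a given margin by packing parameter space. At margin $1/T$ their bound grows polynomially in $T$, whereas the list in Theorem 3.1 does not grow.

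**Sources of the techniques.** Bounding the influence of one token on soft attention goes back to Hahn (2020). Viewing attention as a map on weighted sets of tokens is standard (e.g., Castin et al., 2024). The sum over dyadic scales in Lemma B.1(b) is the logarithmic cutoff of classical analysis. The rearrangements in Appendix D are related to graph congruences (Thérien and Weiss, 1985) and Markov bases (Diaconis and Sturmfels, 1998). The factorization in Appendix F is due to Simon (1975). Diophantine approximation has been used to prove polyhedrality for lattice-free convex sets (Basu et al., 2010) and in birational geometry (Cascini and Lazić, 2012).

## 6 Discussion

Within its model class, Theorem 3.1 proves a necessity direction of the RASP conjecture. A task solved with margin $\Omega(1/n)$ at all lengths has a discrete program, however the weights were obtained. This remains true if the weights are retrained for each context size, provided the front end and the bounds stay fixed.

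The result has three limits. First, it does not cover arbitrary learned position embeddings, ReLU in inner layers, or length-dependent scaling of real attention scores. It therefore does not apply directly to the trained models of Huang et al. (2026), which learn their position embeddings. Second, it concerns predictions and readable features, and does not match program lines to heads. Third, it gives no explicit bound on $N$ or on the program size. Finding such bounds is the main problem left open.

## 7 Conclusion

For smooth Transformers with finite-state masks and positional information, a margin of order $1/n$ at all lengths forces exact agreement with an integer counting program. In this setting, the discreteness that earlier translations imposed by rounding follows from the model's behavior.

## A FAQ

1. *Why a margin of order $1/n$?* By Lemma B.1, deleting a bounded factor whose edges have each already occurred $\Omega(n)$ times moves the logits by $O(1/n)$. In a task such as Majority, such a deletion can change the answer, so no larger order of margin is possible.

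2. *What if the model is only evaluated on valid prefixes of a regular language?* Include an automaton for these prefixes in the front end. For bounded-depth Dyck prefixes its state is $\#a-\#b$, which C-RASP can test, so the result is still a C-RASP program on valid inputs. Sigmoid outputs are handled one coordinate at a time.

3. *Which classical results are used?* We use Euler tours and the following three facts (see Cassels, 1957, for the first two).
   - **Dirichlet.** Given finitely many reals $a_i$ and $\delta>0$, some integer $t\ge1$ puts every $ta_i$ within $\delta$ of an integer.
   - **Kronecker.** Let $V_\theta$ be the smallest rational subspace of $\mathbb R^p$ containing $\theta$. Then $\mathbb R\theta+(\mathbb Z^p\cap V_\theta)$ is dense in $V_\theta$.
   - **Dickson.** Every subset of $\mathbb N^p$ has finitely many coordinatewise minimal elements.

## B Sensitivity Estimates

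The letter $C$ denotes constants that depend only on the fixed data.

Equation (1) makes sense on any word over $E$, whether or not it is a walk. We extend it by giving position $j$ a *mass* $\mu_j\ge0$, with $\mu_0=1$. The uniform weights on $A_i$ are replaced by

$$
\pi_{ij}=\mu_j\Big/\sum_{j'\in A_i}\mu_{j'},
$$

where we suppress the layer index. Giving mass zero to a position $j<n$ has the same effect on $h$ as deleting it.

The *rank* of position $j$ is the number of $j'\le j$ with $e_{j'}=e_j$. A mask admits all of these positions if it admits $j$, so

$$
j\in A_i\quad\Longrightarrow\quad \operatorname{rank}(j)\le|A_i|. \tag{3}
$$

For $j\ge1$, let $g_j=\partial h/\partial\mu_j$ at $\mu\equiv1$, and put $g(S)=\sum_{j\in S}g_j$. A factor is *inner* if it avoids BOS and the last position.

**Lemma B.1.**

*(a) $\|g_j\|\le C/\operatorname{rank}(j)$.*

*(b) For finitely many distinct integers $k$, let $S_k\subseteq\{1,\dots,n\}$ consist of positions of rank at least $n/2^k$. Suppose $S_k$ omits at most $C_0n/2^k$ of the positions $0,\dots,n$. Then $\|\sum_k g(S_k)\|\le CC_0$.*

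*(c) In a word with masses, replace an inner factor of total mass at most $s$ by another with the same total mass for each edge. If each edge involved has mass at least $m$ before the factor, then $h$ changes by at most $Cs^2/m^2$.*

*(d) In a word with unit masses, take disjoint inner factors $P$ of total length at most $s$, whose positions all have rank at least $m\ge4s$. Delete those with sign $\sigma_P=-1$ and double those with $\sigma_P=1$. Then $h$ changes by $\sum_P\sigma_Pg(P)$, up to an error of norm at most $Cs^2/m^2$.*

*Proof.* Let $\mu=1+t\xi$ with $\xi_0=0$, and write dots for derivatives in $t$. Let $a$ and $b$ be the maxima of $\sum_j|\dot\pi_{ij}|$ and $\sum_j|\ddot\pi_{ij}|$ over all layers and positions. Differentiating (1) and inducting on the layer, simultaneously for all positions, gives

$$
\|\dot h_i^\ell\|\le Ca,\qquad \|\ddot h_i^\ell\|\le C(a^2+b). \tag{4}
$$

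At $t=0$ we have $\dot\pi_{ij}=(\xi_j-\bar\xi)/|A_i|$, where $\bar\xi$ is the mean of $\xi$ on $A_i$. Hence, for any real $c$,

$$
\sum_j|\dot\pi_{ij}|\le\frac2{|A_i|}\sum_{j\in A_i}|\xi_j-c|. \tag{5}
$$

(a) Take $\xi$ to be the indicator of $j$ and $c=0$, and use (3).

(b) Let $\xi_j$ be the number of $k$ with $j\in S_k$. For a given $A_i$, let $c$ be the number of $k$ with $n/2^k\le|A_i|$. By (3), only these sets $S_k$ meet $A_i$. Thus

$$
\sum_{j\in A_i}|\xi_j-c|\le\sum_{k:\ n/2^k\le|A_i|}C_0n/2^k\le2C_0|A_i|.
$$

Now apply (4) and (5).

(c) The two words have the same activations before the factor. Any attention average puts total weight at most $s/m$ on the factor, because a mask that admits one of its edges also admits earlier mass at least $m$.

Let $\bar h^\ell(e)$ be the activation of a zero-mass copy of $e$ placed just before the factor. By induction on $\ell$, each position carrying $e$ in either version of the factor has activation within $Cs/m$ of $\bar h^\ell(e)$.

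At a position after the factor, the denominators agree in the two words. So does the total weight given to each edge in the factor. If $\Delta_\ell$ is the largest difference between corresponding activations after the factor, it follows that

$$
\Delta_\ell\le C\Delta_{\ell-1}+C(s/m)^2 .
$$

Since $\Delta_0=0$, this proves (c).

(d) Put $\xi=\sigma_P$ on each $P$ and $\xi=0$ elsewhere, and let $0\le t\le1$. If $A_i$ misses the factors, its weights are constant. Otherwise its total mass $W$ is at least $m/2$ by (3), and $|\dot W|\le s$. Differentiating $\pi_{ij}W=1+t\xi_j$ gives

$$
\sum_j|\dot\pi_{ij}|\le 2s/W,\qquad \sum_j|\ddot\pi_{ij}|\le4s^2/W^2 .
$$

Taylor's theorem and (4) prove the claim for the word with masses $1+\xi$. Finally, use (c) to replace each factor of mass two per position by two copies of unit mass. Each of its edges has earlier mass at least $m-2s\ge m/2$, so these replacements contribute $O(s^2/m^2)$ in total. ∎

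## C Proof of Lemma 3.2

Suppose no $\varepsilon$ works. Then there is a sequence of counterexamples in which $o(n)$ positions are protected. At least one position is protected, so $n\to\infty$. The networks may vary along the sequence. Write $g$ and $g'$ for the mass derivatives of $h(x)$ and $h'(x')$.

**Pieces.** Fix $k\ge1$. Discard BOS, the protected positions, and the at most $|E|n/2^k$ positions of rank below $n/2^k$. Cut what remains of $u,y,y',w$ into $O(n/2^k)$ factors of length at most $2^k$. Ranks in $u$ and $w$ are the same in $x$ and $x'$, so we use the same cuts there.

Each factor is a concatenation of closed walks and fewer than $|Q|$ single edges. To see this, follow the factor to its last visit to the current state, take one edge, and repeat. Call the nonempty closed walks obtained this way the *$k$-pieces*. Far enough along the sequence, they cover all but $C_0n/2^k$ positions of each input, where $C_0$ does not depend on $k$.

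Give each piece $P$ the signature

$$
\psi(P)=
\begin{cases}
(\,ng(P),\ ng'(P),\ 0,\ |P|\,) & P\text{ in }u\text{ or }w,\\
(\,ng(P),\ 0,\ \#P,\ |P|\,) & P\text{ in }y,\\
(\,0,\ ng'(P),\ -\#P,\ 0\,) & P\text{ in }y'.
\end{cases}
$$

For fixed $k$, Lemma B.1(a) places these signatures in a bounded subset of $\mathbb R^{2d+|E|+1}$.

**Limits.** The measure $\frac1n\sum_P\delta_{\psi(P)}$, summed over the $k$-pieces, has total mass at most $2$. Pass to a diagonal subsequence along which it converges weakly to a measure $\nu_k$, for every $k$. Let $U$ be the linear span of the union of the supports of the $\nu_k$. Then $b_k=\int\psi\,d\nu_k$ lies in $U$.

Consider the average $\frac1r\sum_{k=r+1}^{2r}b_k$.

- Its first two components are $O(1/r)$, by Lemma B.1(b) applied to $x$ and to $x'$.
- Its third component is $O(2^{-r})$, because $\#y=\#y'$.
- Its fourth component is $1-O(2^{-r})$.

Since $U$ is closed, it contains $(0,0,0,1)$. Hence there are finitely many support points $\psi_i$ and reals $a_i$ with $\sum_i a_i\psi_i=(0,0,0,-1)$.

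**The edit.** Let $\delta=\min(\eta,1)/4$. By Dirichlet's theorem, there are integers $t\ge1$ and $m_i$ such that $\sum_i m_i\psi_i$ is within $\delta$ of $(0,0,0,-t)$.

If $\psi_i$ lies in the support of $\nu_k$, then every neighborhood of $\psi_i$ eventually contains the signatures of $\Omega(n)$ disjoint $k$-pieces. Only finitely many $k$ are involved, so these pieces have bounded length. We can therefore choose $|m_i|$ pieces for each $i$, all disjoint, whose signatures, summed with the signs of the $m_i$, are within $2\delta$ of $(0,0,0,-t)$. Double the pieces with $m_i>0$ and delete those with $m_i<0$.

The third and fourth components of the signed sum are integral, so they equal $0$ and $-t$. Thus $\#\tilde y=\#\tilde y'$, and both inputs now have length $n-t$. The edited positions are bounded in number and have rank $\Omega(n)$. By Lemma B.1(d), $h$ and $h'$ each change by at most $2\delta/n+O(1/n^2)$, which is eventually below $\eta/n$. This contradicts the choice of the sequence. ∎

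## D Proof of Lemma 3.3

An *exchange of size $s$* replaces a factor of length at most $s$ by a walk with the same endpoints and edge counts.

**Lemma D.1.** *Let $Z_0,Z_1$ be closed walks at one state, each with edge set $H$. Let $Y,Y'$ be walks in $H$ from that state, with $\#Y=\#Y'$. Then $Z_0Z_1Y$ can be turned into $Z_0Z_1Y'$ by exchanges of size $|Z_1|+C$.*

*Proof.* Let $c$ be a sum of count vectors of simple cycles in $H$. The vector $\#Z_1+c$ is balanced at every state and has the connected support $H$. By Euler's theorem, it is the count vector of a closed walk based at any chosen state of $H$. Call such a walk a *carrier with load $c$*.

One exchange moves a carrier past an adjacent edge of $H$, in either direction. One exchange also absorbs an adjacent simple cycle into the load, or releases a loaded cycle that passes through the current state. All loads below are bounded by a constant, so these exchanges have the required size.

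For each simple cycle in $H$, fix a place in $Z_0$ where it can be inserted, and order the cycles that share a place. Write $Z_0[a]$ for $Z_0$ with $a_j$ copies of the $j$-th cycle inserted. Use $Z_1$ as a carrier to remove simple cycles from $Y$, one at a time, and deliver them to their places. This produces $Z_0[a]Z_1P$, where $P$ is a simple path, possibly empty. The other walk similarly becomes $Z_0[a']Z_1P'$. With $B$ the matrix whose columns are the count vectors of the cycles, we have

$$
Ba+\#P=Ba'+\#P' .
$$

The pair $(a,a')$ is the sum of a minimal nonnegative solution $(b,b')$ of this equation and some minimal nonzero solutions $(q,q')$ of $Bq=Bq'$. By Dickson's lemma, these minimal solutions have bounded size, uniformly over the finitely many choices of $H,P,P'$.

For each summand $(q,q')$, load the cycles $q$ and deliver the cycles $q'$. This is possible because their total edge counts agree. Then load $b$ and move the carrier next to $P$. One exchange replaces this carrier and $P$ by a carrier with load $Bb'$ and $P'$. Delivering $b'$ gives $Z_0[a']Z_1P'$. Exchanges are reversible, so the lemma follows. ∎

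*Proof of Lemma 3.3.* Suppose the claim fails for a large $K$. Take a counterexample of least length $n$, and a network that predicts $f$ decisively up to length $n$.

In each $s_i$, protect the first position, the last position, and one occurrence of each edge of $H$. Also protect position $n$. This protects at most $(|E|+2)K+1$ positions. If that number were at most $\varepsilon n$, Lemma 3.2 would give a shorter pair of the same form. By (2), this pair would still be a counterexample. Hence $n=O(K)$.

It follows that among the last $\lfloor K/2\rfloor$ factors $s_i$, some $2|Q|$ consecutive ones have total length $O(1)$. Three of their $2|Q|+1$ boundaries lie at the same state. They delimit consecutive closed walks $Z_0,Z_1$, each of bounded length and with edge set $H$.

By Lemma D.1, the two inputs are connected by exchanges of bounded size. Each exchange involves only edges of $H$, and comes after at least $K/2$ occurrences of every such edge. By Lemma B.1(c), it changes $h$ by $O(1/K^2)$. For large $K$ this is at most $\eta/n$. All intermediate inputs are valid and have length $n$, so (2) applies at every step. The two inputs therefore have the same label, a contradiction. ∎

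## E Proof of Lemma 3.4

Write $|z|$ for the $\ell_1$ norm. A sequence *escapes in direction $\theta\ne0$* if $|z|\to\infty$ and $z/|z|\to\theta/|\theta|$. Call a function $F$ on $\mathbb Z^p$ *steady* if it has the following property. For every $\theta\ne0$, every $v\in\mathbb Z^p\cap V_\theta$ and every integer sequence escaping in direction $\theta$, eventually $F(z+v)=F(z)$.

**Lemma E.1.** *Steady functions are polyhedral.*

*Proof.* We induct on $p$, the case $p=0$ being trivial. Fix $\theta\neq0$. After a unimodular change of coordinates, $V_\theta=\mathbb R^r\times\{0\}$ with $r\ge1$. Write $z=(a,b)$ accordingly.

By steadiness, there is an open cone around $\theta$ in which, outside some ball, unit steps in the coordinates of $a$ preserve $F$. Inside it choose a closed rational polyhedral cone $\mathcal C$ with $\theta$ in its interior, such that some rational linear form $\lambda$ is positive on $\mathcal C\setminus\{0\}$. Put

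$$
U_\theta=\{z\in\mathcal C:\lambda(z)\ge R\}.
$$

Two lattice points of $U_\theta$ with the same $b$ are joined by unit steps in $a$ that stay within a bounded distance of the segment between them. For a large integer $R$, all these steps preserve $F$. Hence $F(a,b)=G(b)$ on $U_\theta$ for some function $G$. Every $b\in\mathbb Z^{p-r}$ occurs in $U_\theta$, so $G$ is defined everywhere.

We check that $G$ is steady. Let $b$ escape in direction $\beta$, with $|\beta|=1$, and let $v\in\mathbb Z^{p-r}\cap V_\beta$. The vectors $\alpha$ with $(\alpha,\beta)$ in the interior of $\mathcal C$ form a nonempty open set. Choose one whose coordinates are linearly independent over $\mathbb Q$ modulo the rational span of the coordinates of $\beta$. Then $V_{(\alpha,\beta)}=\mathbb R^r\times V_\beta$.

The points $z=(\lfloor|b|\alpha\rfloor,b)$ escape in direction $(\alpha,\beta)$. Eventually $z$ and $z+(0,v)$ both lie in $U_\theta$, and they have the same value of $F$. Thus $G(b+v)=G(b)$ eventually.

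By induction, $F$ is polyhedral on the rational polyhedron $U_\theta$. The unit sphere is compact, so finitely many sets $U_\theta$ cover all but finitely many lattice points. Each remaining point is defined by integer inequalities. ∎

*Proof of Lemma 3.4.* Put $F(z)=f(x(z))$ on $\mathbb N^p$, and give $F$ a new constant value elsewhere. We show that $F$ is steady.

Directions with a negative coordinate are immediate. So let $\theta\ge0$ with $|\theta|=1$, and let $J=\{i:\theta_i>0\}$. Vectors $v\in V_\theta$ vanish outside $J$. Along an escaping sequence, $z$ and $z+v$ are therefore eventually both inside or both outside $\mathbb N^p$, and it suffices to treat sequences in $\mathbb N^p$.

For each $z$ in such a sequence, let $n$ be the length of $x(z)$. Choose a network that predicts $f$ decisively up to length $2n$. For $i\in J$ put

$$
I_i=n\big(h(x(z))-h(x(z-\mathbf e_i))\big),
$$

where $\mathbf e_i$ is the $i$-th unit vector. Positions in the $m$-th copy of $c_i$ have rank at least $m$. Applying Lemma B.1(a,d) to the last copy shows that eventually $\|I_i\|\le C_\theta$, for a constant independent of the sequence.

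Deleting any one copy of $c_i$ yields the same input. So for fixed $k$, Lemma B.1(d) gives $ng(P)=I_i+o(1)$ uniformly over the copies $P$ of index at least $n/2^k$. Let $S_k$ be the union of these copies over $i\in J$. The blocks outside $J$ have length $o(n)$, so $S_k$ eventually omits $O(n/2^k)$ positions. Therefore

$$
g(S_k)=\sum_{i\in J}\frac{z_i}{n}I_i+O(C_\theta2^{-k})+o(1),
$$

where the constants may depend on the template. Average over $r<k\le2r$, apply Lemma B.1(b), and then let $r\to\infty$. Since $n=\Theta(|z|)$, we obtain

$$
\sum_{i\in J}\theta_iI_i\to0. \tag{6}
$$

Now fix $v\in\mathbb Z^p\cap V_\theta$. We obtain $x(z+v)$ by doubling or deleting the last $|v_i|$ copies of each $c_i$. For any fixed real $t$, Lemma B.1(d) and (6) give

$$
n\,\|h(x(z+v))-h(x(z))\|=\Big\|\sum_{i\in J}v_iI_i\Big\|+o(1)\le C_\theta\,|v-t\theta|+o(1).
$$

Call $v$ *small* if its distance from $\mathbb R\theta$ is less than $\delta=\eta/(2C_\theta)$. By (2), adding a small $v$ eventually preserves $F$, along every sequence escaping in direction $\theta$. The vectors with this property form a group, so it remains to show that small vectors generate $\mathbb Z^p\cap V_\theta$.

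Given $v$ in this lattice, choose an integer $q>3|v|/\delta$. By Kronecker's theorem, there are points $v^{(0)}=0,v^{(1)},\dots,v^{(q)}=v$ of the lattice with $v^{(j)}$ within $\delta/3$ of $jv/q+\mathbb R\theta$. Their consecutive differences are small. Thus $F$ is steady, and Lemma E.1 applies. ∎

## F Proofs of Theorems 3.1 and 2.1

**Lemma F.1.** *Every attainable $f$ is computed on $\mathcal D$ by a flat program over the front end, without positional lines.*

*Proof.* Let $R=K|E|$, and let $\operatorname{sub}_R(u)$ be the set of subsequences of $u$ of length at most $R$. Mark the last position, and each position at which $\operatorname{sub}_R$ of the prefix grows. This writes the input as

$$
x=m_1\,y_1\,m_2\cdots y_{q-1}\,m_q,
$$

where the $m_i$ are the marked edges and $q$ is bounded. Call $m_1\cdots m_q$ the *skeleton*.

**Each stretch can be rearranged.** Let $y=y_i$ be nonempty and let $u$ be the prefix before it, so that $\operatorname{sub}_R(uy)=\operatorname{sub}_R(u)$. We follow Simon (1975). Write $u=u's$, where $s$ is the shortest suffix containing every edge of $y$. The first edge $e$ of $s$ occurs in $y$, and it occurs only once in $s$.

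If $t\in\operatorname{sub}_{R-1}(u's)$, then $te$ is a subsequence of $uy$, and hence of $u$. This forces $t$ to be a subsequence of $u'$. So $\operatorname{sub}_{R-1}(u's)=\operatorname{sub}_{R-1}(u')$, and we can repeat the argument with $(u',s)$ in place of $(u,y)$.

Thus $u$ ends in $R$ factors whose edge sets form a decreasing chain, each containing the edges of $y$. Some $K$ consecutive factors have the same edge set $H$, and the later factors and $y$ lie in $H$. By Lemma 3.3, we may replace $y$ by any walk with the same endpoints and counts, whatever nonempty suffix follows it. Working from right to left, we may do this for all the $y_i$.

**Reduction to templates.** Say that a walk $\bar y$ of length at most $|Q|^2$ *fits* $y_i$ if it has the same endpoints, satisfies $\#\bar y\le\#y_i$, and visits every state that $y_i$ visits. Such a walk exists: keep the endpoints and one visit to each state, and erase the loops between consecutive kept visits. Given the skeleton, fitting is a polyhedral condition on $\#y_i$. Choose the first fitting walk in a fixed order.

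List the simple cycles that meet $\bar y$, and subtract each in turn from $\#y_i-\#\bar y$ as many times as possible. The remainder is nonnegative and balanced, and its support contains no cycle, so it is zero. Inserting the subtracted cycles into $\bar y$ at fixed places gives a walk with the endpoints and counts of $y_i$.

After doing this for every $i$, the input has become an instance $x(z)$ of one of finitely many templates, with the same label. The exponents $z$ are obtained from the vectors $\#y_i$ by subtractions and minima. Splitting into cases according to which term attains each minimum makes them integer affine functions. By Lemma 3.4, for each skeleton, $f(x)$ is a polyhedral function of $(\#y_1,\dots,\#y_{q-1})$.

**The program.** Let $B_t(i)$ say that $t$ is a subsequence of $e_1\cdots e_{i-1}$. It is true for empty $t$, and

$$
B_{te}(i)\iff \exists j<i:\ e_j=e\ \wedge\ B_t(j).
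$$

The set $\operatorname{sub}_R$ grows at $i$ exactly when $e_i=e$, $B_t(i)$ and $\neg B_{te}(i)$ hold for some $e$ and some $t$ with $|t|<R$. The same recursion, restricted to these positions, determines the bounded word formed by the marks before $i$. Count-free lines therefore determine the skeleton at position $n$.

The coordinate $e$ of $\#y_k$ counts the unmarked positions $j<n$ that carry $e$ and follow exactly $k$ marks. This is a count of a count-free variable, up to a correction at $j=n$ that the final Boolean values determine. All the required inequalities are thus available to a flat program. ∎

*Proof of Theorem 3.1.* Take $N=\lceil1/\varepsilon\rceil$, with $\varepsilon$ from Lemma 3.2.

For part 2, let $x$ be a shortest valid input of length at most $T$ on which the networks disagree. Its length exceeds $N$. Apply Lemma 3.2 to the two networks, with $y$ and $y'$ empty and only the last position protected. By (2), the networks also disagree on the shorter input, a contradiction.

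For part 1, note that any function on finitely many inputs has a flat program, since the variables $B_t$ and the current edge identify an input of bounded length. This handles the finitely many behaviors with $T<N$.

For $T\ge N$, group the pairs of a network and a window by their predictions up to length $N$. There are finitely many groups. By part 2, the members of a group agree on their common windows, so they are restrictions of one function. Either this function has a finite domain, or it is attainable and Lemma F.1 applies. Taking one program for each group gives the list. ∎

*Proof of Theorem 2.1.* For (1)⇒(2), apply Theorem 3.1 with $T=\infty$, and replace each test $e_i=e$ by its count-free definition.

For (2)⇒(1), keep the count-free lines and aggregate them uniformly, together with the BOS indicator. This gives $\tau=1/(n+1)$ and $\tau$ times each count. For an integer combination $S$ of counts,

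$$
\tau\,\mathbb I[S\ge\lambda_0]=\operatorname{ReLU}\big(\tau S-(\lambda_0-1)\tau\big)-\operatorname{ReLU}\big(\tau S-\lambda_0\tau\big).
$$

A Boolean variable at position $n$ is scaled by taking its minimum with $\tau$. On values in $\{0,\tau\}$, the Boolean operations are $\min$, $\max$ and subtraction from $\tau$. A Lipschitz readout can therefore give logit $\tau$ to the correct label and $0$ to the others. The margin is at least $1/(2n)$. ∎

## G Proof of Proposition 4.1

In both parts there are two labels, and the second logit is zero.

**Part 1.** Use $p>1/\varepsilon$ letters, with counts $z_1,\dots,z_p$, and let $z_0=1$ count BOS. For an integer $q\ge2$ put

$$
G_q(z)=\frac{z_0}{2q}-\max_{0\le i<p}\Big|\frac{z_{i+1}}q-z_i\Big| .
$$

These functions are positively homogeneous and uniformly Lipschitz. On count vectors, $qG_q\in\frac12-\mathbb N$, and $G_q>0$ exactly when $z_i=q^i$ for all $i$.

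If the maximum is at most $1/2$, then $z_{i+1}\ge qz_i/2$ for each $i$, and so $q\le2n^{1/p}$. Otherwise $G_q\le-1/4$. In both cases $|G_q|\ge n^{-1/p}/4$.

For any nonempty $A\subseteq\{2,3,\dots\}$, apply the Lipschitz readout $\sup_{q\in A}G_q$ to the histogram $z/(n+1)$. Its margin is $\Omega(n^{-1-1/p})$, and different sets $A$ give different functions.

**Part 2.** For $A\subseteq\{4,16,64,\dots\}$ put

$$
\varphi(s,t)=\sum_{q\in A}\max\big(0,\,1-2|qt-1|\big)\,\frac{\cos(2\pi qs)}q .
$$

The summands are uniformly Lipschitz and have disjoint supports in $t$, so $\varphi$ is Lipschitz.

At the $j$-th $b$ of $a^mb^m$, the numbers $j/m$ and $1/m$ are ratios of histogram entries with denominator at least $1/3$. A Lipschitz operation can therefore output $\varphi(j/m,1/m)$ there, and zero at the other positions.

A term $q$ contributes to the sum over $j=1,\dots,m$ only if $m$ divides $q$ and $1/2<q/m<3/2$, that is, only if $q=m$. Hence

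$$
\sum_{j=1}^m\varphi(j/m,1/m)=\mathbb I[m\in A].
$$

A second uniform aggregation gives $\tau\,\mathbb I[m\in A]$, where $\tau=1/(n+1)$. Subtract $\tau/2$ from this value.

The language $\{a^mb^m:m\ge1\}$ has a flat program, so the readout can also form a score equal to $\tau/2$ on it and $-\tau/2$ off it. The minimum of the two scores recognizes $\{a^mb^m:m\in A\}$ with margin $\tau/2$ on all inputs. There are uncountably many choices of $A$. ∎
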